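# On Approximate Solutions of Linear Inequalities and Exact Solutions of Nearby Systems

Claude

*Autonomous unpublished manuscript*

Consider a homogeneous system of linear inequalities in $n\ge2$ unknowns, with rows of Euclidean length at most 1. We show that the rows can be moved by $O((\varepsilon\log n)^{1/3})$ so that every vector of the unit ball violating the old system by at most $\varepsilon$ lies within that distance of an exact solution of the new one. Neither a condition number nor the number of inequalities enters. For $n\ge7$ and $\varepsilon\log n\le1$ the estimate is best possible up to an absolute factor. Analogous theorems, with a factor polynomial in the dimension, are proved for zero-sum games and for bounded approximate solutions of primal–dual programs, the data being bounded. There the best exponent is $1/3$ in the linear case and $1/8$ in the semidefinite case.

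## 1. Introduction

Hoffman¹ proved that the distance from a point to the solutions of a consistent finite system of linear inequalities is at most a constant $c$ times its residual. This constant is unbounded even for bounded data in two unknowns, and it remains difficult to compute.² For infinite systems it need not exist. For linear matrix inequalities the residual must be raised to a power that can be exponentially small in the order of the matrices.³ Thus a small residual gives no guarantee that is uniform in the data.

The coefficients in a computation are themselves known only approximately, however. We therefore ask whether there is *one* system, near the given one, to whose exact solutions *all* the approximate solutions are close, with a bound that does not depend on the system.

Some neighboring questions have known answers. A single approximate solution can be made exact by a change of the data adapted to it.⁴ A random change makes a system reasonably well conditioned,⁵ but may destroy most of its solutions. For equations, with Euclidean residual and the operator norm, one deletes the small singular values. For $Ax\le b$ on a bounded region, one simply increases $b$, after which Robinson's estimate bounds $c$.⁶

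The last device is unavailable in two basic situations. A homogeneous system has no right side to increase. The system describing optimal strategies, or primal–dual optimal pairs, ceases to describe a game or a program when it is relaxed. We settle the question in both situations. The worst-case errors, in the data and in the solutions together, are as follows whenever they are below 1.

| System | Error for residual $\varepsilon$ |
|---|---|
| homogeneous inequalities, $n\ge7$ | of order exactly $(\varepsilon\log n)^{1/3}$ |
| homogeneous equations, kept as equations | of order exactly $(\varepsilon\sqrt n)^{1/2}$ |
| matrix games, linear programs | $\varepsilon^{1/3}$, up to a polynomial in the dimension |
| semidefinite games and programs | $\varepsilon^{1/8}$, up to a polynomial in the dimension |

The question has the form of Lin's theorem on almost commuting matrices.⁷ The closest work in optimization that we know is the backward stability analysis of a step of facial reduction by Cheung, Schurr and Wolkowicz.⁸ The logarithm comes from the three-space problem of Banach space theory. Lemma 1 below is essentially known from the work of Enflo, Lindenstrauss and Pisier and of Kalton and Peck,⁹ and the lower bound uses the Kalton–Peck map.

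Our theorems are existence statements. They do not bound $c$ for the unperturbed system, and we make no claim about running time.

## 2. The Main Theorem

**Definitions.** Norms of vectors are Euclidean, and logarithms are natural. A *system* is a nonempty family $A=(a_i)$ in $\mathbb R^n$, finite or infinite, standing for the inequalities $a_i\cdot x\le0$. Its cone of solutions is $K(A)$. Its residual and its set of $\varepsilon$-solutions are

$$r_A(x)=\sup_i\,(a_i\cdot x)^+,\qquad X_\varepsilon(A)=\{x:\|x\|\le1,\ r_A(x)\le\varepsilon\}.$$

**Theorem 1.** *Let $n\ge2$, $\varepsilon>0$ and $27(\varepsilon\log n)^{1/3}\le\delta\le1$. For every system $A$ with all $\|a_i\|\le1$ there is a system $A'=(a_i')$ such that*

1. *$\|a_i'-a_i\|\le2\delta$ for all $i$;*
2. *$\operatorname{dist}(x,K(A'))\le\delta$ for all $x\in X_\varepsilon(A)$;*
3. *$\operatorname{dist}(x,K(A'))\le(4/\delta)\,r_{A'}(x)$ for all $x\in\mathbb R^n$.*

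*Moreover, either $a_i'=a_i-2\delta u$ for one unit vector $u$, or $a_i'=Pa_i$ for one orthogonal projection $P$.*

By assertion 3, the new system has Hoffman constant at most $4/\delta$, even if it is infinite. Both kinds of change preserve linear matrix inequalities. Indeed, $\sum x_jS_j\preceq0$ is the system with rows $(w^TS_jw)_j$, $\|w\|=1$; the first change replaces $S_j$ by $S_j-2\delta u_jI$, and the second substitutes $Px$ for $x$.

The theorem also has a symmetric form. If two subsets of the unit ball have all mutual inner products at most $\varepsilon$, they lie within $2\delta$ of a closed convex cone and of its polar, respectively.

The proof rests on an alternative. Either a small translation moves $X_\varepsilon(A)$ away from the origin, and a common tilt of the rows suffices, or $X_\varepsilon(A)$ behaves almost like a subspace. Two lemmas deal with the second possibility.

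**Lemma 1.** *Let $\alpha>0$, and let $f:\mathbb R^n\to\mathbb R^n$ be continuous, with $f(tx)=tf(x)$ for all real $t$ and*

$$\|f(x+y)-f(x)-f(y)\|\le\alpha(\|x\|+\|y\|).$$

*Then some linear $T$ satisfies $\|f(x)-Tx\|\le10\alpha(\log n)\|x\|$ for all $x$.*

*Proof.* Put $\ell=\lceil\log_2(n^2+1)\rceil\le5\log n$. Take vectors $x_j$ and independent standard normal variables $\gamma_j$, $1\le j\le2^\ell$, and set

$$Z=\sum\gamma_jx_j,\qquad F=\sum\gamma_jf(x_j).$$

For a dyadic interval $J$ of indices let $Z_J=\sum_{j\in J}\gamma_jx_j$. If $J$ has halves $J',J''$, let $d_J=f(Z_J)-f(Z_{J'})-f(Z_{J''})$. Then $f(Z)-F=\sum_Jd_J$.

For intervals of one length the $d_J$ are independent. They have mean zero because $f$ is odd, and $\mathbb E\|d_J\|^2\le2\alpha^2\sum_{j\in J}\|x_j\|^2$. There are $\ell$ lengths, so

$$\mathbb E\|F-f(Z)\|^2\le2\alpha^2\ell^2\sum\|x_j\|^2 .$$

Since $(F,Z)$ is jointly Gaussian and centered, $\mathbb E(F\mid Z)=TZ$ for a linear $T$. No function of $Z$ is nearer to $F$ in mean square. Hence

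$$\sum\|f(x_j)-Tx_j\|^2=\mathbb E\|F-TZ\|^2\le2\alpha^2\ell^2\sum\|x_j\|^2.\tag{1}$$

For a unit vector $u$ let $C_u=\{T:\|f(u)-Tu\|\le2\alpha\ell\}$. Suppose that $n^2+1$ of these sets, say the $C_{u_j}$, had no common point. The theorem of the alternative for convex inequalities¹⁰ would give $\mu_j\ge0$ with sum 1 such that $\sum\mu_j\|f(u_j)-Tu_j\|^2\ge4\alpha^2\ell^2$ for all $T$. This contradicts (1) for $x_j=\sqrt{\mu_j}\,u_j$, with the remaining $x_j$ zero.

By Helly's theorem, any finitely many $C_u$ meet. They are closed, and those belonging to the coordinate vectors have compact intersection. Therefore all of them meet. ∎

**Lemma 2.** *Let $M$ be a seminorm with $M(x)\le\|x\|$, and let $\kappa>0$. Suppose that for each $z$ there is $z'$ with*

$$M(z')\le\kappa\|z\|,\qquad\|z-z'\|\le M(z)+\kappa\|z\|.\tag{2}$$

*If $\lambda=175\kappa\log n\le1/8$, there is a subspace $V$ such that*

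$$M(v)\le13\lambda\|v\|\quad(v\in V),\qquad\operatorname{dist}(x,V)\le2M(x)+2\lambda\|x\|\quad(x\in\mathbb R^n).$$

*Proof.* Let $D$ be the symmetric compact convex set with support function $M$. It lies in the unit ball. For $w\in\rho D$, write $w\cdot z=w\cdot z'+w\cdot(z-z')$ and use (2):

$$w\cdot z\le\rho\kappa\|z\|+\|w\|\,(M(z)+\kappa\|z\|).\tag{3}$$

Taking $z=w$ and using $\|w\|\le\rho$, we obtain

$$\|w\|\le M(w)+2\kappa\rho\qquad(w\in\rho D).\tag{4}$$

Let $f(x)$ be the point of $2\|x\|D$ nearest to $x$, and let $g(x)=x-f(x)$. Then $f$ is continuous, and $f(tx)=tf(x)$ for real $t$. The nearest point property says that $f(x)\cdot g(x)=2\|x\|M(g(x))$. This number is nonnegative, so $f(x)$ and $g(x)$ both have norm at most $\|x\|$. Now (3), with $w=f(x)$ and $z=g(x)$, gives

$$M(g(x))\le3\kappa\|x\|.\tag{5}$$

Put $\sigma=\|x\|+\|y\|$. The vector

$$f(x+y)-f(x)-f(y)=g(x)+g(y)-g(x+y)$$

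lies in $4\sigma D$, by its first expression. Its seminorm is at most $6\kappa\sigma$, by its second expression and (5). By (4) its norm is at most $14\kappa\sigma$. So lemma 1 applies with $\alpha=14\kappa$.

From (4), (5) and $M\le\|\cdot\|$ we also have $|M(x)-\|f(x)\||\le7\kappa\|x\|$. Consequently some linear $T$ satisfies

$$\big|M(x)-\|Tx\|\big|\le\lambda\|x\|.\tag{6}$$

Let $V$ be spanned by the right singular vectors of $T$ with singular values at most $1/2$. Then $\operatorname{dist}(x,V)\le2\|Tx\|$, which proves the second assertion.

Let $z$ be one of these unit singular vectors, with singular value $s$, and take $z'$ from (2). Then $\|z-z'\|\le\frac12+2\lambda\le\frac34$, so $z\cdot z'\ge\frac14$ and $\|z'\|\le2$. Thus

$$s/4\le\|Tz'\|\le\kappa+2\lambda\le3\lambda.$$

Hence $\|Tv\|\le12\lambda\|v\|$ on $V$, and (6) gives the first assertion. ∎

**Proof of the theorem.** Write $r=r_A$ and $X=X_\varepsilon(A)$. The function $r$ is sublinear, and $X$ is compact, convex and nonempty.

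Suppose first that some $z$ satisfies

$$\|z\|\le\delta,\qquad\rho:=\operatorname{dist}(-z,X)\ge(\varepsilon+r(z))/\delta.\tag{7}$$

Let $\rho u$ be the point of $X+z$ nearest to the origin, and put $a_i'=a_i-2\delta u$. Every $w\in X+z$ has $u\cdot w\ge\rho$ and $a_i\cdot w\le\varepsilon+r(z)\le\delta\rho$. Hence $a_i'\cdot w\le-\delta\rho$. This shows that $X+z\subset K(A')$, which is assertion 2. Taking $w=\rho u$ gives $a_i'\cdot u\le-\delta$. Therefore $x+r_{A'}(x)u/\delta\in K(A')$ for every $x$, which implies assertion 3.

Now suppose that no $z$ satisfies (7). Put $q=r/\delta$ and $h=\varepsilon/\delta^2$. Apply the failure of (7) to $z=\delta y/\|y\|$, and rescale. We find that for every $y$ there is $y'$ with

$$\|y+y'\|\le q(y)+h\|y\|,\qquad q(y')\le h\|y\|.\tag{8}$$

Define

$$N(x)=\min_y\,\big(q(y)+\|x-y\|\big),\qquad M(x)=\max\big(N(x),N(-x)\big).$$

Then $N$ is sublinear, $r\le N\le\min(q,\|\cdot\|)$, and $M$ is a seminorm bounded by the norm.

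Given $x$, take a minimizing $y$. It has $\|y\|\le2\|x\|$, so (8) gives

$$\|x+y'\|\le N(x)+2h\|x\|,\qquad q(y')\le2h\|x\|.\tag{9}$$

It follows that $N(-x)\le q(y')+\|x+y'\|\le N(x)+4h\|x\|$. Thus, for all $x$,

$$M(x)\le N(x)+4h\|x\|.\tag{10}$$

Since $h\le\frac12$, (9) gives $\|y'\|\le3\|x\|$. Applying (10) to $y'$, we get $M(-y')\le14h\|x\|$. So (2) holds with $x'=-y'$ and $\kappa=14h$. The hypothesis on $\delta$ yields

$$\lambda=2450\,\varepsilon\delta^{-2}\log n\le\delta/8.$$

Let $V$ be given by lemma 2, let $P$ project onto $V^\perp$, and put $a_i'=Pa_i$. Then $V\subset K(A')$.

For unit $v\in V$ we have $a_i\cdot v\le M(v)\le13\lambda\le2\delta$. This is assertion 1.

For $x\in X$, (10) gives $M(x)\le\varepsilon/\delta+4h\le5h\le\lambda$. Hence $\operatorname{dist}(x,V)\le4\lambda\le\delta$, which gives assertion 2.

Finally, for any $x$,

$$\|Px\|\le2M(Px)+2\lambda\|Px\|\le2q(Px)+(8h+2\lambda)\|Px\|.$$

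Here $8h+2\lambda\le\frac12$ and $q(Px)=r_{A'}(x)/\delta$, so assertion 3 follows. ∎

## 3. The Best Estimates for Various Systems

We consider three cases: homogeneous inequalities (case I), homogeneous equations (case II), and games and programs (case III). In each, a new problem of the same form *serves with error* $\gamma$ if its data are within $\gamma$ of the old data and every $\varepsilon$-solution of the old problem is within $\gamma$ of an exact solution of the new one. In cases I and II the data are compared row by row.

*Case I.* Theorem 1 cannot be improved, apart from the constant.

**Theorem 2.** *There is an absolute $c_0>0$ with the following property. For all $n\ge7$ and $\varepsilon>0$ there is a finite system in $\mathbb R^n$, with rows of length at most 1, for which no system serves with error $c_0\min\{1,(\varepsilon\log n)^{1/3}\}$.*

In particular, no estimate independent of the dimension is possible.

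**Lemma 3.** *Let $K$ be a closed convex cone and $\rho<1$. If $\operatorname{dist}(-x,K)\le\rho\|x\|$ for all $x\in K$, then $K$ is a subspace.*

*Proof.* Given $x\in K$, choose $x_1\in K$ with $\|x+x_1\|\le\rho\|x\|$. Repeat with $x+x_1\in K$, and so on. The sums $x_1+\dots+x_j$ lie in $K$ and tend to $-x$. ∎

**Proof of theorem 2.** Put $k=\lfloor(n-1)/2\rfloor$, $l=n-1-k$ and $L=\log l$, and regard $\mathbb R^k$ as a coordinate subspace of $\mathbb R^l$. Then $L\ge\max(1,\frac12\log n)$ and $\log k\ge L/2$.

The Kalton–Peck map on $\mathbb R^l$ is

$$\Phi(u)_j=u_j\log(\|u\|/|u_j|),$$

with value 0 when $u_j=0$. It is odd and homogeneous, and

$$|w\cdot\Phi(u)-u\cdot\Phi(w)|\le\|u\|\|w\|,\qquad\|\Phi(u)\|\le2L\|u\|.\tag{11}$$

It suffices to check these for unit vectors. The first follows by summing $|ab\log(a/b)|\le(a^2+b^2)/\mathrm e$, valid for $a,b>0$. For the second, the coordinates with $|u_j|\ge1/l$ contribute at most $L^2$ to $\|\Phi(u)\|^2$, and each other coordinate contributes at most $L^2/l^2$.

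Set

$$\nu=\tfrac1{200},\qquad\beta=\min\{\nu,(\varepsilon L)^{1/3}\},\qquad\theta=\beta/L,\qquad\gamma=\nu\beta.$$

Let $W$ be a finite $\frac12$-net of the unit sphere of $\mathbb R^l$. For $x=(u,v,y)\in\mathbb R^k\times\mathbb R^l\times\mathbb R$, take the system

$$\tfrac12\big(w\cdot v-\theta\,\Phi(w)\cdot u-y\big)\le0,\qquad\tfrac12(\theta\,w\cdot u-y)\le0\quad(w\in W),\qquad\beta y\le0.\tag{12}$$

Its rows have length at most 1. By (11), the vector $\xi(u)=(u,\theta\Phi(u),\theta\|u\|)$ satisfies every inequality but the last. For unit $u$, the vector $\beta\xi(u)$ lies in the unit ball and has residual $\beta^3/L\le\varepsilon$.

Suppose a system with solution cone $K$ serves with error $\gamma$. By homogeneity,

$$\operatorname{dist}(\xi(u),K)\le\nu\|u\|\qquad(u\in\mathbb R^k).\tag{13}$$

On $K$, each left side in (12) is at most $\gamma\|x\|$. Maximizing over $W$ and using (11), we find for $x\in K$

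$$\tfrac12\|v-\theta\Phi(u)\|-\theta\|u\|\le y+2\gamma\|x\|,\qquad\tfrac12\theta\|u\|\le y+2\gamma\|x\|,\qquad y\le\nu\|x\|.\tag{14}$$

These imply, in turn, $|y|\le\nu\|x\|$, $\|v-\theta\Phi(u)\|\le6\nu\|x\|$, $\|v\|\le8\nu\|x\|$ and $\|x\|\le2\|u\|$. In particular $-x$ is within $8\nu\|x\|$ of $\xi(-u)$. By (13) and lemma 3, $K$ is a subspace.

By (13) again, the projection of $K$ to $\mathbb R^k$ is onto. We may therefore choose a point of $K$ over each $u$, depending linearly on $u$. Let $Su$ be its second component. Apply (14) to whichever of $\pm x$ has $y\le0$. This gives $\theta\le8\gamma$, and then

$$\|Su-\theta\Phi(u)\|\le24\gamma\|u\|.\tag{15}$$

Now $\Phi$ vanishes at the coordinate vectors, so each column of $S$ has norm at most $24\gamma$. Averaging $\|Su\|^2$ over the vectors $u=(\pm1,\dots,\pm1)/\sqrt k$, we find one with $\|Su\|\le24\gamma$. For this vector, $\|\theta\Phi(u)\|=\frac12\theta\log k\ge\beta/4$. Then (15) gives $\beta/4\le48\gamma=0.24\beta$, a contradiction. ∎

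## 4. Case II

For equations $a_i\cdot x=0$ with $\|a_i\|\le1$, the residual is $r(x)=\sup_i|a_i\cdot x|$. If the new system must again consist of equations, the exponent improves, but the logarithm is lost.

**Proposition.** *Let $\beta=\min\{1,(\varepsilon\sqrt n)^{1/2}\}$. Every such system is served by a system of equations with error $\beta$. For some finite system, none serves with error $\beta/4$.*

*Proof.* If $\beta=1$, the zero system serves. Otherwise John's ellipsoid theorem gives a linear $T$ with $r(x)\le\|Tx\|\le\sqrt n\,r(x)$. Let $V$ be spanned by its right singular vectors with singular values at most $\beta$. Projecting the rows onto $V^\perp$ moves them by at most $\beta$. An $\varepsilon$-solution has $\operatorname{dist}(x,V)\le\|Tx\|/\beta\le\beta$.

For the second assertion, take the $2^n$ rows $\beta(\pm1,\dots,\pm1)/\sqrt n$. The coordinate vectors multiplied by $\beta$ are $\varepsilon$-solutions. If a subspace $V$ is within $\beta/4$ of them all, the projection onto $V$ has trace at least $15n/16$. By averaging over signs, some row has a component in $V$ of length greater than $\beta/4$. That row cannot be made orthogonal to $V$. ∎

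## 5. Case III

Let $E_1,E_2$ be spaces of real symmetric block-diagonal matrices with prescribed block sizes. Each carries the trace inner product and the semidefinite order, and $e$ denotes its identity matrix. The *linear case* is that in which all blocks have size 1. Put $d=\dim E_1+\dim E_2$. We write $a\lesssim b$ if $a\le(Cd)^Cb$ for an absolute constant $C$. Linear maps carry the operator norm, and $ab^T$ denotes the map $z\mapsto\langle b,z\rangle a$.

A *game* is a linear map $G:E_1\to E_2$. Strategies are elements $x\ge0$, $y\ge0$ of trace 1, and $x$ seeks to maximize $\langle y,Gx\rangle$. If the value is $v$, strategies are *$\varepsilon$-optimal* when $Gx\ge(v-\varepsilon)e$ and $G^Ty\le(v+\varepsilon)e$, respectively.

A *program* $(A,b,c)$ asks to minimize $\langle c,x\rangle$ subject to $Ax\ge b$, $x\ge0$. An *$\varepsilon$-solution* is a pair $x\ge0$, $y\ge0$, each of norm at most 1, with

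$$Ax\ge b-\varepsilon e,\qquad A^Ty\le c+\varepsilon e,\qquad\langle c,x\rangle-\langle b,y\rangle\le\varepsilon.$$

An *optimal pair* satisfies these conditions with $\varepsilon=0$ and no restriction on the norms.

**Theorem 3.** *Let $0<\varepsilon\le1$. Put $\eta=\varepsilon^{1/3}$ in the linear case and $\eta=\varepsilon^{1/8}$ otherwise.*

*(a) If $\|G\|\le1$, there is $G'$ with $\|G'-G\|\lesssim\eta$ such that every $\varepsilon$-optimal strategy of either player in $G$ is at distance $\lesssim\eta$ from an optimal strategy in $G'$.*

*(b) If $\|A\|,\|b\|,\|c\|\le1$, there is a program with data at distance $\lesssim\eta$ such that every $\varepsilon$-solution of $(A,b,c)$ is at distance $\lesssim\eta$ from one of its optimal pairs.*

*(c) Neither exponent can be increased, even if the constants may depend arbitrarily on $d$.*

Hoffman applied his theorem to Brown's method for games. By (a), all $\varepsilon$-optimal iterates of that method, or of any other, are near the optimal strategies of a single nearby game, with a bound uniform over games of the given size and norm.

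In proving (a) and (b) we may assume that $\eta$ is below any fixed reciprocal polynomial in $d$, since otherwise zero data serve.

Let $X,Y$ be the sets of $\varepsilon$-optimal strategies, and put $G_0=G-v\,ee^T$. For $x\in X$ and $y\in Y$, the slacks $r=G_0x+\varepsilon e$ and $s=\varepsilon e-G_0^Ty$ are positive semidefinite, have norm $\lesssim1$, and satisfy

$$\langle x,s\rangle+\langle y,r\rangle=2\varepsilon.\tag{16}$$

For an idempotent $p_i\in E_i$ put $q_i=e-p_i$. Define orthogonal projections on $E_i$ by $P_iz=p_izp_i$, $Q_iz=q_izq_i$ and $R_i=I-Q_i$.

**Lemma 4.** *There are idempotents $p_1,p_2$ such that to each $x\in X$ and $y\in Y$ one can assign $u(x)\in\operatorname{ran}P_1$ and $w(y)\in\operatorname{ran}P_2$ with*

$$\|u-x\|,\ \|w-y\|\lesssim\eta,\qquad\|R_2G_0u\|,\ \|R_1G_0^Tw\|\lesssim\eta^2.$$

*Proof.* First let $\eta=\varepsilon^{1/8}$. The centroid $\bar x$ of $X$ satisfies $\bar x+(\bar x-x)/d\in X$ for $x\in X$, by the Minkowski–Radon inequality. Hence $x\le(d+1)\bar x$.

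Let $p_1$ be the spectral projection of $\bar x$ for the eigenvalues above $\sqrt\varepsilon$. Then $\operatorname{tr}Q_1x\lesssim\sqrt\varepsilon$, and (16) at $\bar x$ gives $\operatorname{tr}P_1s\le2\sqrt\varepsilon$. Every $z\ge0$ has $\|p_1zq_1\|^2\le\operatorname{tr}P_1z\cdot\operatorname{tr}Q_1z$. Therefore

$$\|x-P_1x\|,\ \|R_1s\|\lesssim\varepsilon^{1/4}=\eta^2.$$

Define $p_2$ from $Y$ in the same way. Then $u=P_1x$ and $w=P_2y$ have the required properties.

In the linear case $R_i=P_i$, and a more careful choice is possible. The vectors $\hat x=(x,G_0x)$ lie in the graph $\mathcal L\subset\mathbb R^d$ of $G_0$, and the vectors $\hat y=(-G_0^Ty,y)$ lie in $\mathcal L^\perp$. Put $m_k=\max_X|\hat x_k|$ and $m_k^*=\max_Y|\hat y_k|$. By (16), $m_km_k^*\le3\varepsilon=3\eta^3$.

Call $k$ *small* if $m_k<\eta^2$, *large* if $m_k>\eta$, and *middle* otherwise. Let $\omega_k$ be the point of $[\eta^2,\eta]$ nearest to $m_k$, and put $\omega_k^*=\eta^3/\omega_k$.

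Choose a maximal minor of greatest absolute value in a basis matrix of $\{(z_k/\omega_k):z\in\mathcal L\}$. Let $J$ be its set of coordinates. By Cramer's rule, this subspace is the graph over $J$ of a matrix with entries in $[-1,1]$. Its orthogonal complement is $\{(z_k/\omega_k^*):z\in\mathcal L^\perp\}$, and is the graph of the negative transpose over the complement of $J$.

Given $x$, let $z\in\mathcal L$ agree with $\hat x$ at the middle indices in $J$ and vanish on the rest of $J$. Then $|z_k|\le d\omega_k$ for all $k$. Given $y$, let $z^*\in\mathcal L^\perp$ agree with $\hat y$ at the middle indices outside $J$ and vanish at the other indices outside $J$. Then $|z_k^*|\le3d\omega_k^*$ for all $k$. Both corrections have norm $\lesssim\eta$.

Let $H$ consist of the small indices and the middle indices in $J$. The coordinates of $\hat x-z$ are $\lesssim\eta^2$ in absolute value on $H$, and those of $\hat y-z^*$ are so off $H$. Let $p_1$ select the coordinates of $E_1$ outside $H$, and let $p_2$ select those of $E_2$ in $H$. Take for $u$ the image under $P_1$ of the $E_1$-part of $\hat x-z$, and for $w$ the image under $P_2$ of the $E_2$-part of $\hat y-z^*$. These projections change the vectors by $\lesssim\eta^2$, so the estimates follow. ∎

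**Proof of (a).** Let $U$ be the closed symmetric convex hull of the vectors $u(x)$. By John's theorem there is a centered ellipsoid with $\mathcal E\subset U\subset\sqrt d\,\mathcal E$. Let $\Pi_1$ project onto the span of its semiaxes of length at least $\eta$.

Then $\|u-\Pi_1u\|\le\sqrt d\,\eta$ on $U$. Also $U$ contains the ball of radius $\eta$ in $\operatorname{ran}\Pi_1$, so $\|R_2G_0\Pi_1\|\lesssim\eta$. Define $\Pi_2$ likewise from the vectors $w(y)$. Since $\operatorname{ran}\Pi_i\subset\operatorname{ran}P_i\subset\operatorname{ran}R_i$, the map

$$G_1=G_0-R_2G_0\Pi_1-\Pi_2G_0R_1+\Pi_2G_0\Pi_1$$

satisfies $\|G_1-G_0\|\lesssim\eta$, $R_2G_1\Pi_1=0$ and $\Pi_2G_1R_1=0$.

Put $\tilde x=\Pi_1u(x)$ and $\tilde y=\Pi_2w(y)$. The vectors $\tilde x,\ \tilde y,\ G_1\tilde x,\ -G_1^T\tilde y$ lie in the ranges of $P_1,P_2,Q_2,Q_1$, respectively. They are at distance $\lesssim\eta$ from the positive semidefinite elements $x,y,r,s$. Hence one number $0<t\lesssim\eta$ satisfies, for all $x$ and $y$,

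$$\tilde x\ge-tp_1,\qquad\tilde y\ge-tp_2,\qquad G_1\tilde x\ge-tq_2,\qquad G_1^T\tilde y\le tq_1 .$$

As $\eta$ is small, $\tilde x$ and $\tilde y$ have trace at least $\frac12$. Define

$$T_i=I+4t\,p_ip_i^T,\qquad G_2=T_2^{-1}G_1T_1^{-1}+4t\,(q_2p_1^T-p_2q_1^T).$$

Then $\|G_2-G_0\|\lesssim\eta$. The vectors $T_1\tilde x$ and $T_2\tilde y$ are positive semidefinite and have trace at least $\frac12$. Since $T_i$ is the identity on $\operatorname{ran}Q_i$,

$$G_2T_1\tilde x=G_1\tilde x+4t\operatorname{tr}(T_1\tilde x)\,q_2\ge0,\qquad G_2^TT_2\tilde y=G_1^T\tilde y-4t\operatorname{tr}(T_2\tilde y)\,q_1\le0.$$

Thus $G_2$ has value 0, and these vectors, divided by their traces, are optimal strategies. They are at distance $\lesssim\eta$ from $x$ and $y$. Take $G'=G_2+v\,ee^T$. ∎

**Proof of (b).** We may assume that there is an $\varepsilon$-solution. For any two, $(x,y)$ and $(\bar x,\bar y)$,

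$$\langle c,x\rangle+\varepsilon\operatorname{tr}x\ge\langle\bar y,Ax\rangle\ge\langle b,\bar y\rangle-\varepsilon\operatorname{tr}\bar y.$$

So all the numbers $\langle c,x\rangle$ and $\langle b,y\rangle$ are at distance $\lesssim\varepsilon$ from one number $\tau\in[-1,1]$.

Adjoin a block of size 1 to each space, and form the game

$$G(x,\zeta)=(Ax-\zeta b,\ \zeta\tau-\langle c,x\rangle).$$

Its value is $\lesssim\varepsilon$ in absolute value. After normalization, all the vectors $(x,1)$ and $(y,1)$ are $\varepsilon'$-optimal for one $\varepsilon'\lesssim\varepsilon$.

Apply (a) after a constant scaling. Subtract a multiple of $ee^T$, of norm $\lesssim\eta$, to make the new value 0. The resulting game has the same form, with data $A',b',c',\tau'$. The nearby optimal strategies have last coordinates bounded below by a reciprocal polynomial in $d$. Dividing by these coordinates gives primal and dual feasible $x',y'$, at distance $\lesssim\eta$ from $x,y$, with $\langle c',x'\rangle\le\tau'\le\langle b',y'\rangle$. ∎

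**Proof of (c).** A better exponent in (a) would give one in (b), so examples for (b) suffice. Their data have norm at most 2, and a factor $\frac12$ is immaterial. Let $\beta>0$ be small.

In the linear case, minimize 0 subject to

$$\beta x\ge0,\qquad-x\ge-\beta,\qquad x\ge0.$$

With $y=(\beta,\beta^2)$, both $x=0$ and $x=\beta$ give $\beta^3$-solutions. A program serving with error less than $\beta/2$ would have two distinct optimal $x$ and an optimal $y$ with $y_1>0$. Its first constraint would be tight at both points, so its coefficient would be 0. This is a change of $\beta$, a contradiction.

In the semidefinite case the unknowns are a $3\times3$ matrix $Z\ge0$ and a scalar $u\ge0$. Minimize $Z_{33}+\beta^4Z_{22}$ subject to

$$Z_{12}-\beta u\ge0,\qquad\beta u-Z_{12}\ge0,\qquad\beta Z_{23}\ge0.$$

For $u\in\{0,\beta\}$ take $Z=\frac12aa^T$ with $a=(1,2\beta u,0)$, and take $y=(\frac12,\frac12,u)$. The dual slack matrix $S$ has first row zero, $S_{22}=\beta^4$, $S_{23}=-\beta u/2$ and $S_{33}=1$. So both pairs are feasible, with gap at most $2\beta^8$.

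Suppose a program serves with error $\gamma=\nu\beta$, where $\nu$ is a small absolute constant. Mark the two nearby optimal pairs and their dual slack matrices by superscripts 0 and 1, and write $\Delta$ for their differences. The first constraint is tight for both, because $y_1>0$. The differences of the primal and dual variables have norm $O(\beta)$. Hence

$$\Delta Z_{12}=\beta^2+O(\gamma\beta),\qquad\Delta S_{23}=-\tfrac12\beta^2+O(\gamma\beta).\tag{17}$$

If $Z^1$ were a multiple of $Z^0$, we would have $\Delta Z_{12}=\Delta Z_{11}\,Z^0_{12}/Z^0_{11}=O(\gamma^2)$. If $S^1$ were a multiple of $S^0$, we would have $\Delta S_{23}=\Delta S_{33}\,S^0_{23}/S^0_{33}=O(\gamma^2)$. For small $\nu$, each contradicts (17).

Thus $Z^0+Z^1$ and $S^0+S^1$ both have rank at least 2. By complementary slackness their ranges are orthogonal in $\mathbb R^3$, which is impossible. ∎

A power of $d$ is needed in (b), in contrast with theorem 1. In the linear case take $c=(1,\dots,1)/\sqrt n$, one zero row for $A$, and $b=0$. Each coordinate vector, with $y=0$, is an $n^{-1/2}$-solution. If a program served with error $\frac12$, complementary slackness would give $c'=A'^Ty'$ for some $|y'|\le\frac12$. Then $\|c'\|\le\frac14$, although $\|c'-c\|\le\frac12$ and $\|c\|=1$.

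---

¹ A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).

² J. Peña, J. Vera and L. Zuluaga, New characterizations of Hoffman constants for systems of linear constraints, Math. Program. 187 (2021).

³ J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000). For recent estimates with fixed data, see M. Nishijima, G. Li and B. F. Lourenço, arXiv:2608.09013.

⁴ J. L. Rigal and J. Gaches, On the compatibility of a given solution with the data of a linear system, J. ACM 14 (1967).

⁵ J. Dunagan, D. A. Spielman and S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, Math. Program. 126 (2011).

⁶ S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975).

⁷ H. Lin, Almost commuting selfadjoint matrices and applications, Fields Inst. Commun. 13 (1997).

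⁸ Y.-L. Cheung, S. Schurr and H. Wolkowicz, Preprocessing and regularization for degenerate semidefinite programs, in Computational and Analytical Mathematics, Springer (2013).

⁹ P. Enflo, J. Lindenstrauss and G. Pisier, On the "three space problem", Math. Scand. 36 (1975); N. J. Kalton and N. T. Peck, Twisted sums of sequence spaces and the three space problem, Trans. Amer. Math. Soc. 255 (1979). The passage from Gaussian averages to a single linear map is the idea of B. Maurey's extension theorem, C. R. Acad. Sci. Paris 279 (1974).

¹⁰ K. Fan, I. Glicksberg and A. J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957). If finitely many convex functions on a convex set are never all negative, some convex combination of them is everywhere nonnegative.
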